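# How Many Attention Heads Replace One Missing Norm? Limits of In-Context Parent Selection in Gaussian Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer transformer can infer a hidden causal tree in context: its first layer copies $L$ demonstrations of length $H$, and its second layer selects parents. For Gaussian linear dynamical systems, Wei et al. (2026) showed that one bilinear selection head cannot exactly represent Bayesian Model Averaging (BMA), because its score lacks the squared norm of the key. We determine the statistical price of this missing term. We keep the copy layer, let the second layer be a sum of dot-product heads with unrestricted rank, weights and precision, and let $H\to\infty$ with the token dimension $d$ and correlation $\rho$ fixed. We prove three results. (1) With $H^{o(1)}$ heads, prediction has a sharp threshold at $2\log H/(d\rho^2)$ demonstrations. This exceeds the threshold of BMA by a factor that is unbounded as $\rho\to1$. (2) At $1+\varepsilon$ times the BMA threshold, for small fixed $\varepsilon$, it is necessary to have $(\Theta(\log\frac1\varepsilon))^{Ld}$ heads, and this many suffice if heads may use an attention sink. Hence no fixed polynomial in $H$ is enough heads to reach the BMA threshold. (3) One additional head in an intermediate layer approximates BMA arbitrarily well. Below our lower bounds, the model is asymptotically no better than predicting zero.

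## 1 Introduction

In-context learning often requires a model to discover which earlier token a new token depends on. Wei et al. (2026) isolate this ability with a task in which all sequences in a prompt share a random hidden tree. For discrete Markov chains, they construct a two-layer transformer whose attention weights converge to the posterior over parents, and they find that training approaches this construction.

**The Representation–Performance Gap.** The continuous version of the task behaves differently. The posterior logit of a candidate parent contains its squared norm, which a bilinear score cannot express. Proposition 2 of Wei et al. turns this into an impossibility result for exact representation by one head. The authors conjecture that it explains the gap to BMA that they observe with few demonstrations.

Failure of exact representation need not be costly, however. Gaussian norms concentrate, so the missing term is nearly the same for most candidates. Several heads can also be combined with large coefficients of either sign, producing weights that no single softmax can. This leads to the question

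*How many heads, or how many extra demonstrations, make up for the missing norm?* $\qquad(\star)$

**Our Approach.** Once the query is fixed, even a full-rank head sees the keys along a single direction. The missing norm is a radial function, and few directions carry little radial information. The main difficulty is that softmax denominators couple all the candidates, and large output weights can amplify this coupling without limit. We handle it by comparing the true model with an auxiliary one in which two candidates are both planted as the parent.

**Main Contributions.** Throughout, the first layer is the exact copy layer, the heads of the selection layer are summed, and $d,\rho$ are fixed as $H\to\infty$. Put
$$L_{\rm B}=\frac{2\log H}{d\log\frac1{1-\rho^2}},\qquad L_1=\frac{2\log H}{d\rho^2}.$$

**(1) Two Sharp Thresholds:** BMA has threshold $L_{\rm B}$, and one head has threshold $L_1$. Between them, any nontrivial prediction needs at least $H^{1-L/L_1-o(1)}$ heads (Theorem 1). **(2) The Price of Approaching BMA:** At $L\sim(1+\varepsilon)L_{\rm B}$ with small fixed $\varepsilon$, the required number of heads is $(\Theta(\log\frac1\varepsilon))^{Ld}=H^{\Theta(\log\log(1/\varepsilon))}$ (Theorem 2). The matching construction uses attention sinks. **(3) Serial versus Parallel Heads:** One head in an extra layer removes the gap that polynomially many heads in the same layer cannot (Proposition 2).

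## 2 Preliminary

### 2.1 Task Setup

**Dynamical System.** Fix $d\ge1$, $\rho\in(0,1)$ and an orthogonal $d\times d$ matrix $A$. Write $\sigma^2=1-\rho^2$. The parents $\mathrm{pa}(h)\sim\mathrm{Unif}[h-1]$, for $2\le h\le H$, are independent. Given this tree, draw $L+1$ independent sequences by
$$x^l_1\sim\mathcal N(0,I_d),\qquad x^l_h\mid x^l_{1:h-1}\sim\mathcal N\big(\rho A^\top x^l_{\mathrm{pa}(h)},\,\sigma^2I_d\big).$$
The first $L$ sequences are demonstrations, and the last is to be predicted. With $D=Ld$ and $\mathbf A=I_L\otimes A$, define
$$X_j=(x_j^1,\dots,x_j^L)\in\mathbb R^D,\qquad Y_h=\mathbf AX_h,\qquad v_j=A^\top x_j^{L+1}.$$
Then $X_{\mathrm{pa}(h)}$ and $Y_h$ are standard Gaussian vectors with cross-covariance $\rho I_D$.

**Goal: Predicting Through the Hidden Parent.** We write a prediction of $x_h^{L+1}$ as $\rho f_h$, where $f_h$ depends on the demonstrations and $v_{1:h-1}$. Its mean squared error per coordinate is $\sigma^2+\rho^2R(f)$, where
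$$R(f)=\frac1{d(H-1)}\sum_{h=2}^H\mathbb E\,|f_h-v_{\mathrm{pa}(h)}|^2 .$$
An oracle that knows the tree has $R=0$, and the zero predictor has $R=1$. For a class $\mathcal F$, let $R(\mathcal F)=\inf_{f\in\mathcal F}R(f)$.

The posterior over trees factorizes over positions, so the optimal predictor is BMA (Wei et al., 2026, Lemma 1 and Eq. (56)):
$$f_h^{\rm BMA}=\sum_{j<h}\operatorname{softmax}_j\Big(\frac{\rho}{\sigma^2}\langle X_j,Y_h\rangle-\frac{\rho^2}{2\sigma^2}|X_j|^2\Big)\,v_j.\tag{1}$$

**Asymptotic Regime.** We let $H\to\infty$ with $(\log H)/D\to\alpha\in(0,\infty)$. Set
$$\alpha_1=\rho^2/2,\qquad\alpha_{\rm B}=-\log\sigma,\qquad J=\alpha_{\rm B}-\alpha_1>0.$$
Thus $L/L_1\to\alpha_1/\alpha$ and $L/L_{\rm B}\to\alpha_{\rm B}/\alpha$. A larger $\alpha$ means fewer demonstrations.

### 2.2 Model Architecture

**Dot-Product Heads.** The first layer places $X_j$ at position $j$ of the last sequence. This is the limiting copy layer of Wei et al. (2026, Eq. (7)). The class $\mathcal T_M$ has $M$ heads in its second layer:
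$$f_h=\sum_{m=1}^MO_m\sum_{j<h}\frac{e^{\langle X_j,W_mY_h+q_m\rangle}}{e^{\langle c_m,Y_h\rangle+\beta_m}+\sum_{i<h}e^{\langle X_i,W_mY_h+q_m\rangle}}\;v_j .\tag{2}$$
All parameters are unrestricted. The first term of the denominator is an *attention sink*, that is, a start token with zero value. Taking $\beta_m=-\infty$ removes it. The model in Proposition 2 of Wei et al. has $M=1$, $q_1=0$, no sink, and a block-diagonal $W_1$.

**Projection Heads.** Our lower bounds hold for a larger class $\mathcal P_{M,r}$, consisting of the predictors
$$f_h=\sum_{m=1}^MF_m\big((\Pi_{E_m}X_j)_{j<h}\big).\tag{3}$$
Here $\Pi_{E_m}$ projects onto a subspace of dimension at most $r$, and $F_m$ is any measurable function of at most polynomial growth. Both $E_m$ and $F_m$ may depend measurably on $(h,Y_h,v_{1:h-1})$.

Taking $E_m=\operatorname{span}(W_mY_h+q_m)$ shows that $\mathcal T_M\subseteq\mathcal P_{M,1}$. The class also covers positional biases, arbitrary query networks, hard or sigmoid attention, and a separate MLP after each head. With $r=d+1$, it covers values that depend linearly on $X_j$.

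## 3 Can More Heads Close the Gap to BMA?

### 3.1 Subpolynomially Many Heads Have the Threshold of One Head

**Theorem 1** (Thresholds). *In the regime of Section 2.1:*

*(a) If $\alpha<\alpha_{\rm B}$, then $R(f^{\rm BMA})\to0$. If $\alpha>\alpha_{\rm B}$, then $R(f^{\rm BMA})\to1$.*

*(b) If $\alpha<\alpha_1$, then $R(\mathcal T_1)\to0$, and no sink or bias is needed.*

*(c) Let $\alpha>\alpha_1$, and fix $r$ and $0\le\theta<1-\alpha_1/\alpha$. If $M\le H^\theta$, then $R(\mathcal P_{M,r})\to1$.*

See Appendix C.7 for the proof. The ratio of the thresholds is $L_1/L_{\rm B}=\rho^{-2}\log\frac1{1-\rho^2}$. It is about $2$ at $\rho=0.9$ and about $4$ at $\rho=0.99$.

For projection heads, the exponent in (c) has the right order near $L_1$.

**Proposition 1.** *There are $C,\Delta_0>0$, depending only on $\rho$, such that the following holds. If $0<\alpha-\alpha_1<\Delta_0$ and $M\ge H^{C(1-\alpha_1/\alpha)}$, then $R(\mathcal P_{M,2})\to0$.*

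See Appendix C.9 for the proof.

> **Takeaway 1.** With a copy layer followed by $H^{o(1)}$ heads, there is a range of sample sizes where BMA is asymptotically perfect and the transformer is asymptotically useless.

### 3.2 Polynomially Many Heads Do Not Reach BMA

The bound in Theorem 1(c) is smaller than $H$. One might therefore expect one head per candidate, or some fixed power of that number, to be enough. Our main theorem rules this out and gives the correct growth rate.

**Theorem 2** (Heads near the BMA threshold). *There are $c,C,\varepsilon_0>0$, depending only on $\rho$, such that the following holds. Fix $\varepsilon\in(0,\varepsilon_0)$, and let $H\to\infty$ with $L/L_{\rm B}\to1+\varepsilon$.*

*(a) If $M\le(c\log\frac1\varepsilon)^{Ld}$, then $R(\mathcal P_{M,r})\to1$ for every fixed $r$. In particular, $R(\mathcal T_M)\to1$.*

*(b) If $M\ge(C\log\frac1\varepsilon)^{Ld}$, then $R(\mathcal T_M)\to0$.*

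*Proof Sketch.* Consider the combined weight that the heads give a candidate, as a function of its norm. It must be near one at the parent's typical norm. It cannot grow quickly at slightly smaller norms, which the parent sometimes has. It must fall exponentially at slightly larger norms, where false candidates are numerous.

The logarithm of the weight therefore lies below a function with a corner, rounded at scale $\varepsilon$. Such a corner costs bandwidth of order $D\log\frac1\varepsilon$, whereas $M$ heads supply radial bandwidth of order $DM^{1/D}$. The full proof is in Appendix C.8. $\square$

**Corollary 1.** *For every $K$ there is $\varepsilon>0$ such that, when $L/L_{\rm B}\to1+\varepsilon$, we have $R(f^{\rm BMA})\to0$ and $R(\mathcal T_{\lfloor H^K\rfloor})\to1$. The same holds, with $\varepsilon$ also depending on $k$, if the sum in (2) is replaced by a polynomial of fixed degree $k$ in the head outputs.*

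*Proof.* Such a polynomial belongs to $\mathcal P_{M^k,k}$. Choose $\varepsilon<\varepsilon_0$ with $c\log\frac1\varepsilon>e^{kK\alpha_{\rm B}}$, and apply Theorems 1(a) and 2(a). $\square$

> **Takeaway 2.** At a fixed relative distance above the BMA threshold, polynomially many heads with sinks suffice. The degree of the polynomial must diverge as that distance shrinks.

### 3.3 Why Do the Heads Fail?

The lower bounds rest on three lemmas. A *ridge space* is a set of the form
$$\mathcal R=\Big\{\textstyle\sum_{m\le M}g_m\circ\Pi_{E_m}:\ g_m\text{ measurable, of at most polynomial growth}\Big\}$$
for fixed subspaces $E_m$. It has *type* $(M,r)$ if every $E_m$ has dimension at most $r$.

Call $y$ *typical* if $\big||y|^2/D-1\big|\le D^{-1/3}$. Let $P_y=\mathcal N(\rho y,\sigma^2I_D)$ be the law of the parent's key given $Y_h=y$. Let $Q=\mathcal N(0,(1-\frac1D)I_D)$, which stands in for the law of an unrelated key.

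**Definition 1.** The type $(M,r)$ *admits rate* $\kappa$ if there are a constant $K$ and a sequence $\delta_D\to0$ with the following property. For all large $D$, every typical $y$ and every ridge space $\mathcal R$ of this type, some function $\varphi$ supported in $\{|x|\le K\sqrt D\}$ satisfies
$$\int\varphi\,dP_y=1,\qquad\|\varphi-1\|_{P_y}\le\delta_D,\qquad\Big(\int g\varphi\,dP_y\Big)^2\le e^{\kappa D}\|g\|_Q^2\quad\text{for all }g\in\mathcal R.\tag{4}$$

The function $\varphi$ may take negative values. Condition (4) concerns a single key, but it controls the whole layer.

**Lemma 1** (Reduction to one key). *If the type $(M,rd)$ admits a rate $\kappa<\alpha$, then $R(\mathcal P_{M,r})\to1$. Here $M$ and $r$ may depend on $D$.*

Next let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$, and write $(x)_i=x(x+1)\cdots(x+i-1)$. The normalized Laguerre polynomials
$$\ell_j(z)=B_j^{1/2}\sum_{i=0}^j\binom ji\frac{(-|z|^2/2)^i}{(N/2)_i},\qquad B_j=\frac{(N/2)_j}{j!},\tag{5}$$
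form an orthonormal basis of the radial functions in $L^2(\gamma)$. Each $\ell_j$ lies in the Hermite space of degree $2j$.

**Lemma 2** (Radial content). *Let $g$ belong to a ridge space of type $(M,r)$ on $\mathbb R^N$, and let $g^{(2j)}$ be its Hermite component of degree $2j$. Then*
$$\langle g,\ell_j\rangle_\gamma^2\le\frac{M(j+1)^{r-1}}{B_j}\,\|g^{(2j)}\|_\gamma^2 .$$

**Lemma 3** (Rates). *There is $C_*$, depending only on $\rho$, such that:*

*(i) Every type admits every rate above $\alpha_{\rm B}$.*

*(ii) For fixed $r$ and $\tau\ge1$, and $M\le\tau^D$, the type $(M,r)$ admits every rate above $\alpha_1+\log\tau$.*

*(iii) Under the assumptions of (ii), it also admits the rate $\alpha_{\rm B}-e^{-C_*\tau}$.*

The proofs are in Appendices C.2–C.5.

> **Takeaway 3.** The obstruction is the number of directions along which the keys are observed for a given query. Higher rank and larger weights do not increase this number.

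## 4 Depth Extension: From Parallel to Serial Heads

The obstruction disappears if the norm is computed before selection.

**Proposition 2.** *Allow one attention head between the copy layer and the selection layer, with a constant value, a sink, and a positional mask restricting each position to itself. Then, for every $H$ and $L$, one selection head approximates $f^{\rm BMA}$ arbitrarily well in $L^2$.*

*Proof.* Give the intermediate head self-score $\lambda\langle X_j,X_j\rangle$, value $1$ and sink logit $0$. It appends to position $j$ the feature
$$s_j=\big(1+e^{-\lambda|X_j|^2}\big)^{-1}=\tfrac12+\tfrac\lambda4|X_j|^2+O(\lambda^3|X_j|^6).$$
Give the selection head no sink and the score $\frac\rho{\sigma^2}\langle X_j,Y_h\rangle-\frac{2\rho^2}{\lambda\sigma^2}s_j$. The term $\frac12$ cancels in the softmax, so the weights converge pointwise to those of (1) as $\lambda\to0$. The outputs are bounded by $\max_j|v_j|$, and dominated convergence finishes the proof. $\square$

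Together with Corollary 1, this separates two heads in series from any fixed polynomial number of heads in parallel, when both follow the same copy layer.

## A Notation and Related Work

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The Euclidean norm is $|\cdot|$, the norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and the $L^p$ norm of a random variable is $\|\cdot\|_p$. Tree distance is $\operatorname{dist}$. The positive constants $c,C$ may change from line to line and, except in Appendix C.2, depend only on $\rho$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on all fixed parameters. Inequalities are asserted for large $D$.

**Related Work.** Nichani et al. (2024) study a causal graph that is fixed during training, and D'Angelo et al. (2025) study a lag selected in context. Our task and copy layer come from Wei et al. (2026), whose Proposition 2 is the closest earlier result. It concerns exact equality of attention weights for one head and gives no bound on risk or sample size.

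For independent candidates and a single maximizing decoder, the two exponents are classical. The number $\alpha_{\rm B}$ is the Gaussian mutual information, and $\alpha_1$ is the generalized mutual information of the inner-product metric (see Merhav et al., 1994, for this framework). We do not claim these constants as new. Our contribution is the converse for signed sums of many normalized heads, and the number of heads needed between the two thresholds.

Amsel et al. (2024) give the closest lower bounds on head count. They study nearest-neighbor retrieval on the sphere, with low-rank key projections chosen before the query is seen. One full-rank head solves their task. Our class (3) adapts their generalized heads by letting the projection depend on the query, so our bounds apply to full-rank heads. Other lower bounds assume finite precision (Sanford et al., 2023) or bounded weights (Yu et al., 2025), or concern Boolean functions (Rajaraman et al., 2026). In contrast to our setting, two heads realize the Bayes denoiser in the Gaussian mixture problem of Gabet et al. (2026).

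The difficulty of approximating radial functions by ridge functions underlies the depth separations of Eldan and Shamir (2016) and the related argument of Daniely (2017). Bortolotto et al. (2026) develop it under Gaussian measure through Hermite expansions and spherical moments. Lemma 2 is a version of that mechanism. Bounding a correlation by a norm follows the style of low-degree estimation bounds (Schramm and Wein, 2022).

The logarithm in Theorem 2 comes from the classical logarithmic integral (Koosis, 1988), and our product over scales is in the manner of Ingham (1934). The construction also uses Fourier sampling (Barron, 1993) and finite differences in the weights (Leshno et al., 1993). Proposition 2 combines two standard devices: linearizing a softmax and appending a squared norm to a key.

## B Conclusion

After an exact copy layer, the missing key norm changes the sample threshold of a dot-product selection layer from $L_{\rm B}$ to $L_1$. Subpolynomially many heads leave this threshold unchanged. Any fixed polynomial number leaves a gap to $L_{\rm B}$, and Theorem 2 gives the cost of shrinking that gap up to a constant in the base.

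**Limitations and Future Work.** The lower bounds do not cover a different first layer, normalized or otherwise nonlinear keys, or an unrestricted MLP applied jointly to all heads. The constructions use very large weights, and we make no claim that training finds them. Proposition 1 is proved for projection heads only. The exact head exponent in the interior of the interval $(L_{\rm B},L_1)$ remains open.

## C Definitions and Proofs

### C.1 Facts About the Tree

The degree of a vertex is at most one plus a sum of independent Bernoulli variables of total mean at most $1+\log H$. Hence $\mathbb Ee^{\deg}=e^{O(D)}$. By a union bound, all degrees are at most $D^2$, except with probability $e^{-D^2/2}$. Call such a tree *good*.

Let $k_0=\lceil3\log D/\log(1/\rho)\rceil$, so that $\rho^{k_0}\le D^{-3}$. Two vertices are *near* if their distance is at most $k_0$, and *far* otherwise. In a good tree, at most $D^{2k}$ vertices lie at distance $k$ from a given vertex. Each vertex therefore has $e^{o(D)}$ near vertices. For $n\ge H/D$ and $i\le n$, we also get
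$$\sum_{i'\le n}\rho^{k_0\operatorname{dist}(i,i')}\le2,\qquad\sum_{i'\le n}\rho^{\operatorname{dist}(i,i')}\le2D^{2\sqrt D}+n\rho^{\sqrt D}\le2n\rho^{\sqrt D}.\tag{6}$$

Given the tree, the vectors $\mathbf A^{\operatorname{depth}(i)}X_i$ are jointly Gaussian with cross-covariances $\rho^{\operatorname{dist}(i,i')}I_D$. They are independent of the values $v_j$.

Finally, let $j<h$ with $j\ne\mathrm{pa}(h)$. Given the tree, $\langle X_j,Y_h\rangle$ is a sum of $L$ independent, uniformly subexponential variables, with total mean at most $\rho^2D$. For each fixed $\rho'>\rho^2$, Chernoff's bound gives
$$\mathbb P\big(\langle X_j,Y_h\rangle\ge\rho'D\mid\text{tree}\big)\le e^{-\Omega(D)}.\tag{7}$$

### C.2 Proof of Lemma 1

In this proof, constants may also depend on $K$ from Definition 1. The zero predictor gives $R(\mathcal P_{M,r})\le1$. For the lower bound it suffices to treat, uniformly, positions with $n=h-1\ge H/D$.

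**Conditioning.** Condition on the tree on $[n]$, on $v_{1:n}$, and on $Y_h=y$. The parent of $h$ remains uniform on $[n]$. Assume that the tree is good and $y$ is typical, which has probability $1-o(1)$.

Let $f$ be one coordinate of $f_h$, now a function of $X_{1:n}$. In this proof, $v_j$ denotes the same coordinate of the value. Expectations conditioned on keys are taken under the Gaussian law of the tree on $[n]$.

Given also $\mathrm{pa}(h)=j$, we have $X_j\sim P_y$, and the other keys follow the tree law given $X_j$. Write $\mathbb E_j$ for this expectation, and set $s_j^2=\mathbb E_jf^2$ and $s^2=\frac1n\sum_js_j^2$.

Replace each $E_m$ by $\sum_{i<d}\mathbf A^iE_m$. By Cayley–Hamilton, this subspace is $\mathbf A$-invariant, and its dimension is at most $rd$. The components of the tree process in an invariant subspace and in its orthogonal complement are independent. Hence, for $i\neq j$,
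$$G_{ij}(x,x')=\mathbb E[f\mid X_i=x,\,X_j=x']$$
belongs, as a function of $x$, to the ridge space $\mathcal R$ of the enlarged subspaces.

**Planting two parents.** Take $\varphi$ from (4) and put $\nu=\varphi P_y$, a signed measure of mass one and total variation at most $2$. Define
$$m_j=\int\mathbb E[f\mid X_j=x']\,\nu(dx'),\qquad m_{ij}=\iint G_{ij}\,d\nu\,d\nu .$$
Then $|m_j-\mathbb E_jf|\le\delta_Ds_j$, $|m_j|\le2s_j$, and $m_{ij}=m_{ji}$. We show that $m_{ij}$ is usually close to $m_j$. By symmetry, the $m_j$ are then nearly equal.

Fix $j$ and $x'$ with $|x'|\le K\sqrt D$, and condition on $X_j=x'$. For $i$ far from $j$, the law of $X_i$ is $Q_i=\mathcal N(\mu_i,(1-t^2)I)$, where $t\le D^{-3}$ and $|\mu_i|\le tK\sqrt D$. Completing the square gives
$$\frac{dQ}{dQ_i}\le\Big(\frac{1-t^2}{1-1/D}\Big)^{D/2}\exp\frac{|\mu_i|^2}{2(1/D-t^2)}\le C.$$

Let $\Pi_i^{\rm lo}$ project onto functions of $X_i$ with Hermite degrees $1,\dots,k_0$ under $Q_i$. Let $\Pi_i^{\rm hi}$ do the same for degrees above $k_0$. Then
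$$G_{ij}(\cdot,x')=\mathbb E[f\mid X_j=x']+\Pi_i^{\rm lo}f+\Pi_i^{\rm hi}f .$$
Hermite components of a function of $\Pi_Ex$ are again functions of $\Pi_Ex$, so $\Pi_i^{\rm hi}f\in\mathcal R$. By (4),
$$\Big(\int\Pi_i^{\rm hi}f\,d\nu\Big)^2\le Ce^{\kappa D}\|\Pi_i^{\rm hi}f\|_2^2.$$
For the low degrees, we use Mehler's formula for the orthonormal Hermite polynomials:
$$\sum_\beta u^{|\beta|}h_\beta(z)^2=(1-u^2)^{-D/2}e^{u|z|^2/(1+u)}.$$
At $u=1/D$, it gives $\sum_{|\beta|\le k_0}h_\beta(z)^2\le CD^{k_0}$ for $|z|\le2K\sqrt D$. By Cauchy–Schwarz and the support condition on $\nu$,
$$\Big(\int\Pi_i^{\rm lo}f\,d\nu\Big)^2\le CD^{k_0}\|\Pi_i^{\rm lo}f\|_2^2 .$$

**Summing over the second parent.** Let $a,b,c$ be $\rho$ raised to the distances from $i,i',j$ to their median vertex. Given $X_j$, the rotated and standardized vectors $X_i,X_{i'}$ have correlation
$$\frac{ab(1-c^2)}{\sqrt{(1-a^2c^2)(1-b^2c^2)}}\le ab=\rho^{\operatorname{dist}(i,i')}.$$
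On Hermite degree $k$, conditional expectation multiplies by the $k$-th power of this correlation. Thus
$$\|\Pi_i^{\rm lo}\Pi_{i'}^{\rm lo}\|\le\rho^{\operatorname{dist}(i,i')},\qquad\|\Pi_i^{\rm hi}\Pi_{i'}^{\rm hi}\|\le\rho^{k_0\operatorname{dist}(i,i')}.$$
Orthogonal projections satisfy $\|\sum_i\Pi_i\|\le\max_i\sum_{i'}\|\Pi_i\Pi_{i'}\|$, by Schur's test on their block Gram matrix. With (6), this yields
$$\sum_{i\text{ far from }j}\Big(\int G_{ij}(\cdot,x')\,d\nu-\mathbb E[f\mid X_j=x']\Big)^2\le C\big(e^{\kappa D}+nD^{k_0}\rho^{\sqrt D}\big)\,\mathbb E[f^2\mid X_j=x'].$$
The prefactor is $o(n)$, because $\kappa<\alpha$ and $k_0=O(\log D)$. Integrating in $x'$ and applying Cauchy–Schwarz with $\|\varphi\|_{P_y}\le2$, we obtain
$$\sum_{i\text{ far from }j}(m_{ij}-m_j)^2=o(n)\,s_j^2 .$$
Use $m_{ij}=m_{ji}$ for far pairs and $|m_j|\le2s_j$ for near pairs. Then
$$\sum_{i,j}(m_i-m_j)^2\le4\sum_{i,j\text{ far}}(m_{ij}-m_j)^2+e^{o(D)}\sum_js_j^2=o(n^2)\,s^2 .$$

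**The risk.** The $m_j$ have empirical variance $o(s^2)$ and mean at most $2s$ in absolute value. Put $\bar v=\frac1n\sum v_j$ and $V^2=\frac1n\sum v_j^2$. It follows that
$$\Big|\frac1n\sum_jv_j\,\mathbb E_jf\Big|\le s\big(o(1)V+2|\bar v|\big).$$
The conditional risk is $s^2-\frac2n\sum_jv_j\mathbb E_jf+V^2$. Minimizing over $s$ shows that it is at least $V^2-(o(1)V+2|\bar v|)^2$. Given the tree and $y$, we have $\mathbb EV^2=1$, and $\mathbb E\bar v^2=o(1)$ by (6). The risk is therefore at least $1-o(1)$. $\square$

### C.3 Proof of Lemma 2

Up to a scalar, the Hermite space of degree $2j$ is isometric to the space $\mathrm{Sym}^{2j}(\mathbb R^N)$ of symmetric tensors, compatibly with rotations. Under this identification, $g^{(2j)}$ corresponds to $T=\sum_mT_m$ with $T_m\in\mathrm{Sym}^{2j}(E_m)$.

View these tensors as matrices on $(\mathbb R^N)^{\otimes j}$. The range of $T_m$ lies in $\mathrm{Sym}^j(E_m)$, which has dimension at most $(j+1)^{r-1}$. Hence
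$$(\operatorname{tr}T)^2\le\operatorname{rank}(T)\,\|T\|_F^2\le M(j+1)^{r-1}\|T\|_F^2 .$$

Let $S$ be the symmetrization of the identity matrix. It is rotation invariant, so it corresponds to a multiple of $\ell_j$. Moreover, $\langle T,S\rangle=\operatorname{tr}T$.

For $u$ uniform on the unit sphere, $\mathbb Eu^{\otimes2j}=(\mathbb Eu_1^{2j})S$. Taking traces gives
$$\|S\|_F^2=\operatorname{tr}S=\frac1{\mathbb Eu_1^{2j}}=\prod_{i<j}\frac{N+2i}{1+2i}\ge B_j .$$
If $T\ne0$, then $\langle g,\ell_j\rangle_\gamma^2/\|g^{(2j)}\|_\gamma^2=(\operatorname{tr}T)^2/(\|T\|_F^2\|S\|_F^2)$, and the claim follows. The case $T=0$ is trivial. $\square$

### C.4 A Polynomial Inequality

Let $N=D-1$, $s^2=\sigma^2/(1-1/D)$, and $P=\mathcal N(0,s^2I_N)$. We identify radial functions with functions of $t=|z|^2/N$. Put
$$R_0=\tfrac12\min(\sigma^2,\rho^2),\qquad\mathcal I=\{|t-\sigma^2|\le N^{-1/3}\},\qquad\mathcal K=\{|t-\sigma^2|\le R_0\}.$$
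By Chebyshev's inequality, $P(\mathcal I)\to1$.

**Lemma 4.** *For every sufficiently large $C_*$, depending only on $\rho$, the following holds. Fix $\tau\ge1$, and let $\eta=e^{-C_*\tau}$ and $k=\lceil\tau^2N/\sigma^2\rceil$. For large $N$, every real polynomial $q(t)$ of degree at most $k$ satisfies*
$$\sup_{\mathcal I}|q|\le e^{-\eta N}\big(\|q1_{\mathcal K}\|_P+e^{JN/2}\|q\|_\gamma\big).$$

*Proof.* Normalize the bracket to one. The function $u(\zeta)=\frac1N\log|q(\sigma^2+\zeta)|$ is subharmonic, and $u(\bar\zeta)=u(\zeta)$.

*Bound on the real axis.* Let $\Psi(t)=(t-1-\log t)/2$, so that $\Psi(\sigma^2)=J$. Uniformly on $\mathcal K$, the density of $t$ is $e^{-N\Psi(t)+o(N)}$ under $\gamma$ and $e^{-N\Psi(t/\sigma^2)+o(N)}$ under $P$.

On an interval of length $1/N$, expansion in Legendre polynomials gives $\sup q^2\le N(k+1)^2\int q^2$. So for real $|x|\le R_0$,
$$2u(x)\le\min\{\Psi(1+x/\sigma^2),\ \Psi(\sigma^2+x)-J\}+o(1).$$
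Use the first bound for $x\le0$. For $x>0$ use the second, noting that $\Psi'$ is negative and bounded away from zero on $\mathcal K$. This gives positive constants $c_0,C_0$ with
$$u(x)\le C_0x^2-c_0x_++o(1).\tag{8}$$

*Bound on the disc.* We use $\sum_ix^i/(i!)^2\le e^{2\sqrt x}$ twice. For complex $|t|\le1$, it bounds the sum in (5) by $e^{2\sqrt{jN/2}}$. With $m=\lceil N/2\rceil-1$, it also gives
$$B_j\le\binom{j+m}j=\sum_i\binom ji\binom mi\le e^{2\sqrt{jN/2}}.$$
Since $\|q\|_\gamma\le1$, we get $|q(t)|\le\sqrt{k+1}\,e^{3\sqrt{kN/2}}$. Hence $u(\zeta)\le C\tau$ for $|\zeta|\le R_0$.

*Harmonic comparison.* On the upper half of this disc, define the harmonic function
$$U(\zeta)=C_0\operatorname{Re}\zeta^2+\frac{c_0}\pi\operatorname{Im}\big(\zeta(\log\zeta-i\pi)\big)+C_1\tau\arg\frac{R_0+\zeta}{R_0-\zeta}.$$
On the diameter, $U(x)=C_0x^2-c_0x_+$. On the arc, the last argument equals $\pi/2$, so $U\ge u$ there if $C_1$ is large enough. The function $u-U$ is bounded above, so the two corners may be ignored in the maximum principle. By (8), $u\le U+o(1)$ on the half disc.

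By reflection, for $\eta\le R_0/2$ and every angle $\vartheta$,
$$u(\eta e^{i\vartheta})\le\frac{c_0}\pi\,\eta\,|\sin\vartheta|\log\eta+C_2\tau\eta+o(1).$$
The right side has mean $\eta\big(\frac{2c_0}{\pi^2}\log\eta+C_2\tau\big)+o(1)$. For $\eta=e^{-C_*\tau}$ with $C_*$ large, this is at most $-2\eta+o(1)$.

At points $|\zeta|\le N^{-1/3}$, the Poisson kernel of this circle is uniformly $1+o(1)$. Subharmonicity gives $u(\zeta)\le-\eta$ at these points. $\square$

### C.5 Proof of Lemma 3

**Removing the query direction.** Rescale so that $Q$ is standard. Write $x=(x_0,z)$, where $x_0$ is the coordinate along $y$. Then $P_y=\mathcal N(\mu,s^2)\otimes P$, with $\mu^2/D\to\rho^2$ uniformly over typical $y$.

The window $|x_0-\mu|\le D^{1/3}$ has probability $1-o(1)$. On it, the density of $\mathcal N(\mu,s^2)$ relative to $\mathcal N(0,1)$ is at most $e^{\alpha_1D+o(D)}$. Each section $g(x_0,\cdot)$ lies in a ridge space of type $(M,r)$ on $\mathbb R^N$.

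Suppose that $\varphi_0(z)$ is supported in a ball of radius $O(\sqrt N)$ and satisfies
$$\|\varphi_0-1\|_P=o(1),\qquad\Big(\int g\varphi_0\,dP\Big)^2\le\Gamma\|g\|_\gamma^2\tag{9}$$
on all such spaces. Let $\varphi$ be $\varphi_0$ times the indicator of the window, divided by its mass $1+o(1)$. By Cauchy–Schwarz in $x_0$, condition (4) holds with $\Gamma e^{\alpha_1D+o(D)}$ in place of $e^{\kappa D}$.

It remains to construct $\varphi_0$. We use
$$\frac{dP}{d\gamma}=s^{-N}e^{-Nt(s^{-2}-1)/2}\le s^{-N}.$$

**(i)** Take $\varphi_0=1_{\mathcal I}$. On $\mathcal I$, the density ratio is $e^{JN+o(N)}$. So (9) holds for all $g$ with $\Gamma=e^{JN+o(N)}$.

**(ii)** Take $\varphi_0=1\{t\le t_1\}$, where the constant $t_1\ge1$ is so large that $dP/d\gamma\le1$ for $t>t_1$. Then $\int g\varphi_0\,dP$ differs from $\int g\,dP$ by at most $\|g\|_\gamma$.

We have $\int(|z|^2/2)^i\,dP=s^{2i}(N/2)_i$, so (5) gives $\int\ell_j\,dP=B_j^{1/2}(1-s^2)^j$. Since $P$ is radial, Lemma 2 and Cauchy–Schwarz give
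$$\Big(\int g\,dP\Big)^2=\Big(\sum_j\langle g,\ell_j\rangle_\gamma\int\ell_j\,dP\Big)^2\le M\|g\|_\gamma^2\sum_j(j+1)^{r-1}(1-s^2)^{2j}.$$
Thus $\Gamma=O(M)$.

**(iii)** Take $k$ and $\eta$ from Lemma 4, with $C_*$ large enough that $\eta<J/2$. Embed the polynomials of degree at most $k$ by $q\mapsto(q1_{\mathcal K},q)$ in the direct sum of the radial subspaces of $L^2(P|_{\mathcal K})$ and $L^2(\gamma)$. Give this sum the norm $\|\cdot\|_P+e^{JN/2}\|\cdot\|_\gamma$.

By Lemma 4, the functional $q\mapsto\int_{\mathcal I}q\,dP$ has norm at most $e^{-\eta N}$. The Hahn–Banach theorem provides a radial $\psi$, supported in $\mathcal K$, such that
$$\|\psi\|_P\le e^{-\eta N},\qquad\Big|\int q\,(1_{\mathcal I}-\psi)\,dP\Big|\le e^{(J/2-\eta)N}\|q\|_\gamma\quad\text{whenever }\deg q\le k.$$
Take $\varphi_0=1_{\mathcal I}-\psi$.

Since $\varphi_0$ is radial, only the radial part of $g$ contributes to (9). Write this part as $q+q_>$, where $q$ collects the terms $\ell_j$ with $j\le k$.

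With $m=\lfloor N/2\rfloor-1$, we have $B_j\ge\binom{j+m}m\ge(2j/N)^m$. The quantity $(j+1)^{r-1}j^{-m}$ decreases in $j$, so
$$\sup_{j>k}\frac{M(j+1)^{r-1}}{B_j}\le\tau^N(2\tau^2/\sigma^2)^{-N/2}e^{o(N)}\le s^N .$$
Lemma 2 now gives $\|q_>\|_P^2\le s^{-N}\|q_>\|_\gamma^2\le\|g\|_\gamma^2$. Therefore
$$\Big|\int g\varphi_0\,dP\Big|\le\big(e^{(J/2-\eta)N}+2\big)\|g\|_\gamma .$$
So $\Gamma=O(e^{(J-2\eta)N})$, and the type admits rate $\alpha_{\rm B}-\eta$. $\square$

### C.6 Weights That Select the Parent

Write $a(x,y)=\langle x,y\rangle/D$.

**Lemma 5.** *Let $w:\mathbb R^D\times\mathbb R^D\to[0,1]$ satisfy the following conditions:*

1. *$w=0$ whenever $a<(\rho+\rho^2)/2$;*
2. *$w(X_{\mathrm{pa}(h)},Y_h)\to1$ in probability;*
3. *$\sup_y\mathbb E_{x\sim\mathcal N(0,I)}w(x,y)\le e^{-\alpha'D}$ for a fixed $\alpha'>\alpha$.*

*Then $f_h=\sum_{j<h}w(X_j,Y_h)v_j$ has $R(f)\to0$. The same holds for any $w^\circ$, possibly depending on independent randomness, with $\max_{j<h}\|(w^\circ-w)(X_j,Y_h)\|_2=o(1/H)$.*

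*Proof.* Put $w_j=w(X_j,Y_h)$ and $p=\mathrm{pa}(h)$. Given the tree and the demonstrations, each $v_j$ is standard Gaussian. Minkowski's inequality gives
$$d^{-1/2}\|f_h-v_p\|_2\le\|1-w_p\|_2+\Big\|\sum_{j\ne p}w_j\Big\|_2 .$$
It also shows that replacing $w$ by $w^\circ$ changes the left side by $o(1)$.

The first term tends to zero by condition 2. Trees that are not good contribute at most $H^2e^{-D^2/2}$ to the square of the second term. Fix a good tree. The vertices near $h$ contribute $o(1)$, by (7) and condition 1.

Suppose that $j,j',h$ are pairwise far. The covariance of $(X_j,X_{j'},Y_h)$ is within $2D^{-3}$ of the identity in operator norm. Along an eigenvector with eigenvalue $\lambda$, the $D$-th moment of the density relative to $\mathcal N(0,1)$ is
$$\lambda^{-D/2}\big(1+D(\lambda^{-1}-1)\big)^{-1/2}=e^{O(D^{-2})}.$$
So the full density ratio has bounded $L^D$ norm. Hölder's inequality and condition 3 give
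$$\mathbb Ew_jw_{j'}\le C\big(e^{-2\alpha'D}\big)^{1-1/D}=O(e^{-2\alpha'D}).$$
In the same way, $\mathbb Ew_j=O(e^{-\alpha'D})$ for $j$ far from $h$. When $j$ and $j'$ are near each other, use $w_jw_{j'}\le w_j$. Altogether,
$$\mathbb E\Big(\sum_{j\text{ far from }h}w_j\Big)^2\le He^{-\alpha'D+o(D)}+O(H^2e^{-2\alpha'D})\to0.\qquad\square$$

We now construct such a weight when $\alpha<\alpha_{\rm B}$. Let
$$\delta=\min\Big\{\frac14,\ \frac{\rho-\rho^2}2,\ \frac{\alpha_{\rm B}-\alpha}3\Big\},\qquad b(x,y)=\frac{|x-y|}{\sqrt{2(1-\rho)D}}.$$
For the true parent, $a-\rho$ and $b-1$ are $O(D^{-1/2})$ in probability.

**The inner-product factor.** Bernstein's weighted approximation theorem implies the following (see Lubinsky, 2007). For each $\lambda>0$, every bounded continuous function on $\mathbb R$ is a limit of polynomials in the norm $\sup_xe^{-\lambda|x|}|\cdot|$.

For a small constant $\delta'$, choose a polynomial $q$ with $|q(x)-\min(\delta^{-4},x^{-4})|\le\delta'e^{|x|/64}$. Set
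$$F(a)=\big(1-(a-\rho)^4q(a-\rho)\big)^{2D}.$$
Then $0\le F\le1$ for $|a-\rho|\le\delta$, and $F\to1$ uniformly for $|a-\rho|\le D^{-1/3}$.

For $|a-\rho|>\delta$, we have $F^4\le(C\delta')^{8D}e^{|\langle x,y\rangle|/4}$. Any coupling of two standard Gaussian vectors satisfies $\mathbb Ee^{|\langle x,y\rangle|/4}\le\mathbb Ee^{|x|^2/4}=2^{D/2}$. So for small enough $\delta'$, at every pair $(X_j,Y_h)$,
$$\|F\,1\{|a-\rho|>\delta\}\|_4\le H^{-2},\qquad\|F\|_4\le2.\tag{10}$$

**The radial factor.** Let $\omega$ be the unique maximizer of $\sin^2u/u$ on $(0,\infty)$. Define
$$\chi_0(b)=\frac{\sin^4(\omega b)}{b^2\sin^4\omega},\qquad\chi=1-(1-\chi_0)^2 .$$
The function $\chi$ is even and entire of exponential type. On $\mathbb R$ it satisfies $0\le\chi\le\min(1,C/b^2)$ and $\sup_{b\ge3/2}\chi<1$. Near $b=1$, we have $\chi(b)=1-O((b-1)^4)$.

For a large constant $C_3\ge1$, depending only on $\rho$, put
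$$G(b)=\chi(b)^{\lceil C_3D\rceil}\prod_{i=0}^{\lceil\log_2(1/\delta)\rceil}\big(1-\sin^4(2^i\pi b)\big)^{\lceil3D/2^i\rceil}.$$
Each factor contributes at most $CD$ to the exponential type. So $G$ is even and entire of type at most $CD\log\frac1\delta$. On $\mathbb R$ we have $0\le G\le1$, and $G\to1$ uniformly for $|b-1|\le D^{-1/3}$.

If $x=b-1\in[\delta,\frac12]$, some index $i$ in the product has $2^ix\in[\frac14,\frac12]$. Its factor is at most $(3/4)^{3D/2^i}\le e^{-3Dx/2}$. With the choice of $C_3$, this gives
$$G(b)\le e^{-D(b^2-1)/2}\ \text{ on }[1+\delta,\tfrac32],\qquad G(b)\le e^{-\alpha_{\rm B}D}\ \text{ on }[\tfrac32,\infty).\tag{11}$$

**The weight.** Define
$$w=F(a)\,1\{|a-\rho|\le\delta\}\,G(b).\tag{12}$$
Conditions 1 and 2 of Lemma 5 hold by construction. For condition 3, let $\Lambda(x,y)$ be the density of $P_y$ relative to $\mathcal N(0,I)$. Direct calculation gives
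$$\frac1D\log\Lambda=\alpha_{\rm B}+\frac{\rho}{1+\rho}(a-\rho)-\frac{\rho^2}{1+\rho}(b^2-1).$$
On the support of $w$, this is at least $\alpha_{\rm B}-\delta/2-(b^2-1)_+/2$. Using $w\le1$ for $b\le1+\delta$, and (11) otherwise, we obtain
$$w\le e^{-(\alpha_{\rm B}-2\delta)D}(\Lambda+1).$$
For each $y$, the density $\Lambda$ has mean one. Since $\alpha_{\rm B}-2\delta>\alpha$, condition 3 holds.

### C.7 Proof of Theorem 1

**(a)** If $\alpha<\alpha_{\rm B}$, Lemma 5 applies to (12). BMA is optimal, so its risk also tends to zero.

If $\alpha>\alpha_{\rm B}$, note that $f^{\rm BMA}\in\mathcal P_{1,D}$. Lemmas 1 and 3(i) give $R(f^{\rm BMA})\ge1-o(1)$. Optimality gives $R(f^{\rm BMA})\le1$.

**(b)** Choose $\rho'$ with $\max(\rho^2,\sqrt{2\alpha})<\rho'<\rho$, and fix a good tree. With probability $1-o(1)$, the parent has $a>\rho'$. By (7), with probability $1-o(1)$ no other vertex near $h$ does.

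Given a typical $Y_h$, the value of $a$ at a far vertex is Gaussian with mean $O(D^{-3})$ and variance at most $(1+o(1))/D$. It exceeds $\rho'$ with probability at most $e^{-\rho'^2D/2+o(D)}=o(1/H)$.

So the parent is the unique maximizer of $\langle X_j,Y_h\rangle$ with probability $1-o(1)$, uniformly in $h$. Take $O_1=I$ and $W_1=\lambda I$, and let $\lambda\to\infty$. Given the tree, the values are independent of the demonstrations. The limiting risk is therefore at most four times the average probability of selecting a wrong vertex.

**(c)** Choose $\tau$ with $\theta\alpha<\log\tau<\alpha-\alpha_1$. Then $M\le\tau^D$, and Lemmas 3(ii) and 1 apply. $\square$

### C.8 Proof of Theorem 2

Here $\alpha=\alpha_{\rm B}/(1+\varepsilon)$.

**(a)** Let $c=1/(2C_*)$ and $\tau=c\log\frac1\varepsilon$. For small $\varepsilon$, we have $\tau\ge1$ and
$$\alpha_{\rm B}-e^{-C_*\tau}=\alpha_{\rm B}-\sqrt\varepsilon<\alpha .$$
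Lemmas 3(iii) and 1 give the claim.

**(b)** For small $\varepsilon$, the parameter $\delta$ of Appendix C.6 equals $(\alpha_{\rm B}-\alpha)/3$, so $\log\frac1\delta\le2\log\frac1\varepsilon$. We approximate the weight (12) by heads in four steps.

*Step 1: Fourier representation.* Let $g(z)=G\big(|z|/\sqrt{2(1-\rho)D}\big)$. Since $G$ is even, $g$ extends to an entire function on $\mathbb C^D$.

By Phragmén–Lindelöf, an entire function of type $T_0$ that is bounded by one on $\mathbb R$ is bounded by $e^{T_0|\operatorname{Im}\zeta|}$. Also $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$. Hence
$$|g(z)|\le e^{T|\operatorname{Im}z|},\qquad T=C\sqrt D\log\tfrac1\delta .$$
The bound $G\le\min(1,C/b^2)^D$ gives $\int_{\mathbb R^D}g^2\le C^D$.

By the Paley–Wiener theorem (Stein and Weiss, 1971, Chapter III), an $L^2$ function with such an extension has its Fourier transform supported in $\{|\xi|\le T\}$. As $g$ is real and even,
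$$g(z)=\int_{|\xi|\le T}\hat g(\xi)\cos\langle\xi,z\rangle\,d\xi .$$
This ball has volume at most $(C\log\frac1\delta)^D$. Plancherel's theorem and Cauchy–Schwarz give
$$S:=\int|\hat g|\le\big(C\log\tfrac1\delta\big)^{D/2}.$$

*Step 2: Sampling frequencies.* Draw $M_0=\lceil H^3S^2\rceil$ independent frequencies $\xi_m$ with density $|\hat g|/S$, and set
$$\tilde g(z)=\frac S{M_0}\sum_m\operatorname{sign}\hat g(\xi_m)\,\cos\langle\xi_m,z\rangle .$$
For every $z$, we have $\mathbb E_\xi(\tilde g(z)-g(z))^2\le S^2/M_0\le H^{-3}$.

*Step 3: Passing to polynomials.* Let $g^\circ$ be $\tilde g$ with each cosine replaced by its Taylor polynomial of degree less than $k=D^2$. Given the tree and the frequencies, $u_m=\langle\xi_m,X_j-Y_h\rangle$ is a centered Gaussian with variance at most $4T^2=O(D)$. Each Taylor remainder therefore has $L^4$ norm at most $(4T\sqrt k)^k/k!\le e^{-D^2}$.

Put $w^\circ=F(a)\,g^\circ(x-y)$. Then
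$$w^\circ-w=F(g^\circ-\tilde g)+F(\tilde g-g)+F\,1\{|a-\rho|>\delta\}\,g .$$
By (10), its $L^2$ norm over the data and the frequencies is at most
$$2Se^{-D^2}+2H^{-3/2}+H^{-2}=o(1/H).$$
By Lemma 5, the risk of $w^\circ$, averaged over the frequencies, tends to zero. Fix frequencies whose risk is at most this average.

*Step 4: Passing to heads.* The weight $w^\circ$ is a sum of $M_0$ polynomials. The $m$-th has degree $O(D)$ in $a$ and degree less than $D^2$ in $u_m$.

Replace $a$ by $(e^{\lambda a}-1)/\lambda$ and $u_m$ by $(e^{\lambda u_m}-1)/\lambda$. For fixed $H$, the result converges to $w^\circ$ in $L^2$ as $\lambda\to0$, by dominated convergence. It is a linear combination of $O(D^3M_0)$ functions
$$\exp\big(k_1\lambda a+k_2\lambda\langle\xi_m,X_j-Y_h\rangle\big),\qquad k_1,k_2\in\mathbb Z_{\ge0}.$$

For each such function, take the head of (2) with
$$W=\frac{k_1\lambda}{D}I,\qquad q=c=k_2\lambda\xi_m .$$
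As $\beta\to\infty$, its attention weight multiplied by $e^\beta$ increases to this function, and so converges to it in $L^2$. Absorb $e^\beta$ and the linear coefficient into the output matrix.

For each $H$, choose $\lambda$ small and then $\beta$ large. This gives finite parameters with risk tending to zero. Since $H\le e^{\alpha_{\rm B}D}$, the number of heads is $O(D^3M_0)\le(C\log\frac1\varepsilon)^D$. Any remaining heads are given zero output. $\square$

### C.9 Proof of Proposition 1

Let $\Delta=\alpha-\alpha_1$ be small, so that in particular $\alpha<\alpha_{\rm B}$. Put $t_1=8(4\alpha_{\rm B}+1)$ and
$$q(t)=\Big(1-\frac{(t-\sigma^2)^4}{t_1^4}\Big)^{\lceil2t_1^4/\rho^8\rceil}\Big(1-\frac{(t-\sigma^2)^4}{\rho^8}\Big)^2 .$$
Then $0\le q\le1$ on $[0,t_1]$. We have $q(t)=1-O((t-\sigma^2)^4)$ near $\sigma^2$, and $q$ has a double zero at $1$.

Let $t=|\Pi_{y^\perp}x|^2/N$ and $k=\lceil4\Delta D/\log\frac1\Delta\rceil$. Define
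$$w^\circ=1\{y\text{ typical}\}\,1\{|a-\rho|\le D^{-1/3}\}\,q(t)^k,\qquad w=w^\circ\,1\{t\le t_1\}.$$
The weight $w$ satisfies conditions 1 and 2 of Lemma 5.

For condition 3, let $x$ be standard Gaussian and $y$ typical. Then $a$ and $t$ are independent, and the constraint on $a$ has probability at most $e^{-\alpha_1D+o(D)}$. The chi-square tail bound gives
$$\mathbb P(|t-1|>5\sqrt\Delta)\le2e^{-25\Delta N/8}\le e^{-2\Delta D}.$$
If $|t-1|\le5\sqrt\Delta$, then $q(t)\le C\Delta\le\sqrt\Delta$, and so $q(t)^k\le e^{-2\Delta D}$. Thus condition 3 holds with $\alpha'=\alpha+\Delta/2$.

For $t>t_1$, we have $|q(t)|\le e^{Ct}$. For small $\Delta$, this gives $q(t)^{2k}\le e^{|x|^2/8}$. Hence
$$\mathbb E(w^\circ-w)^2\le\mathbb E\big[e^{|X_j|^2/8}\,1\{|X_j|^2>t_1N\}\big]\le2^{D/2}e^{-t_1N/8}\le H^{-4}.$$
By Lemma 5, the predictor with weights $w^\circ$ has vanishing risk.

Finally, $q(t)^k$ is a polynomial in $\Pi_{y^\perp}x$ of degree $k'=2k\deg q$. Powers of linear forms span the polynomials. So it is a linear combination of at most
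$$\binom{N+k'}{k'}\le\Big(\frac{e(N+k')}{k'}\Big)^{k'}\le e^{C\Delta D}$$
such powers. Each power, multiplied by the indicators, depends on $x$ only through a two-dimensional subspace determined by $y$. The predictor therefore lies in $\mathcal P_{M,2}$ once $M\ge e^{C\Delta D}$. Since $\Delta D\sim(1-\alpha_1/\alpha)\log H$, enlarging $C$ completes the proof. $\square$
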